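# COMPLEXITY OF MAXIMAL ORDER ITERATION WITH BLACK-BOX DERIVATIVES IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-point iteration of order $n$ for a simple zero of a non-linear operator uses $n-1$ derivatives at one point. We ask how often the derivatives of order two and higher must be applied when they are black boxes which can be contracted to a vector or to a linear operator. We allow $p$ Jacobians, that is, the first derivative and $p-1$ batches of operator contractions. All other computation is free.

For deterministic iterations with uniform error constants, in a real Banach space of dimension $N\le\infty$, the least number of contractions is
$$n\ln^{(p)}\min(n,N)+O(n),$$
uniformly in $n$, $N$ and $p$. Here $\ln^{(p)}$ is the $p$-fold iterated logarithm, truncated below at 1. For $N\ge 2n$ the exact minimum is found for $p=1$ and for unlimited $p$, and the second asymptotic term is found for every fixed $p$.

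## 1. INTRODUCTION

Traub and Woźniakowski [77] obtain order $n$ for the equation $F(x)=0$ by applying $k=\lceil\log_2 n\rceil$ Newton steps to the Taylor polynomial of degree $n-1$. This is the interpolatory-Newton iteration $IN_n$. They establish convergence in any Banach space. Their analysis of the combinatory cost is for finite dimension, with each derivative stored as an array. Their Conjecture 5.1 proposes that the factor $\log n$ in that cost is unavoidable.

In infinite dimension there is no array, and in large dimension one seldom wants to form it. What $IN_n$ does with $F^{(j)}(x)$ is to contract it with vectors. It contracts each of the $n-2$ higher derivatives $k-1$ times, and it works with $k$ Jacobians. We ask: *how many contractions does order $n$ require, if only $p$ Jacobians may be used?*

Each additional Jacobian turns out to replace the number of contractions per derivative by its logarithm. Let $d(n,N,p)$ be the least worst-case number of contractions in dimension $N$. The minimum is over all deterministic iterations, adaptive or not, whose error constants are uniform over problems with bounded derivatives and bounded $F'(\alpha)^{-1}$ (Section 2). Put
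$$\lambda(y)=\max(1,\ln y),\qquad \lambda_1=\lambda,\qquad \lambda_{p+1}=\lambda\circ\lambda_p,$$
and let $\ln^*y$ be the least $p\ge1$ with $\lambda_p(y)=1$. We prove that for all $n\ge3$, $1\le N\le\infty$ and $p\ge1$,

$$(1.1)\qquad n\,(\lambda_p(\mu)-4)\ \le\ d(n,N,p)\ \le\ n\,(\lambda_p(\mu)+7),\qquad \mu=\min(n,N).$$

Thus cost $O(n)$ is possible exactly when $p\ge\ln^*\mu-O(1)$. For $N\ge2n$ we obtain sharper results, in which $\gamma$ is Euler's constant.

| Jacobians | Least number of contractions |
|---|---|
| $1$ | $\sum_{i\ge1}\lfloor (n-2)/i\rfloor=n(\ln n+2\gamma-1+o(1))$ |
| $2$ | $n(\ln\ln n+\gamma+o(1))$ |
| fixed $p\ge2$ | $n(\lambda_p(n)+\gamma+o(1))$ |
| unlimited | $\sum_{i\ge1}\lfloor (n-2)/(2^i-1)\rfloor=n(1.606\ldots+o(1))$ |

For large $n$, $IN_n$ can therefore be improved in both resources at once. The factor $\log n$ is unavoidable in high dimension with one Jacobian, and avoidable with two. Since we count contractions rather than arithmetic operations, these statements neither prove nor refute Conjecture 5.1.

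The reduction of the arithmetic cost for scalar equations was taken up by Trojan [78]. Our upper bounds combine two familiar ideas. One is to raise the working precision progressively, as in Brent and Kung [78]. The other is to reuse an old derivative, as in Traub [64], Shamanskii [67], Brent [73] and, for tensors, Doikov and Grapiglia [25]. Our main contribution is the matching lower bounds.

Bounding the order by means of indistinguishable problems goes back to Brent, Winograd and Wolfe [73] and Woźniakowski [75]. Recent order barriers are due to Colbrook [26] and Castro Marín [26]. Lower bounds for higher order oracles are given by Arjevani, Shamir and Shiff [19], Carmon et al. [20] and Jang and Ryu [26]. In those papers an evaluation returns a whole derivative, so the cost studied here does not arise. Iterated logarithms occur in round-communication tradeoffs, see Sağlam and Tardos [13]. We know of no earlier such tradeoff for the solution of equations.

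The paper is arranged as follows. Section 2 defines the model and a class of lazy interpolatory-Newton iterations, whose order is found in Section 3. Section 4 gives a lower bound for all iterations in the model. The optimality theorems are derived in Section 5. Section 6 shows that in infinite-dimensional Hilbert space the lower bounds persist for minimization problems.

## 2. LAZY INTERPOLATORY-NEWTON ITERATION

Let $B$ be a real Banach space of dimension $N$, $1\le N\le\infty$, and let $n\ge3$. For $\Lambda\ge1$, let $\mathcal F(\Lambda)$ be the class of pairs $(F,\alpha)$ such that $F$ is an $n$ times continuously differentiable map from $J=\{y:\|y-\alpha\|<1\}$ into $B$, and
$$F(\alpha)=0,\qquad \|F'(\alpha)^{-1}\|\le\Lambda,\qquad \sup_{y\in J}\|F^{(j)}(y)\|\le\Lambda\quad(1\le j\le n).$$

An iteration $\varphi$ is given $x$, $F(x)$ and the whole operator $F'(x)$. It has access to
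$$T_j=F^{(j)}(x)/j!,\qquad 2\le j\le n-1,$$
only through *requests*. A request is one of the following:

- a single *vector contraction* $T_j(v_1,\dots,v_j)$;
- a *batch*, that is, a non-empty finite list of *operator contractions* $T_j(v_1,\dots,v_{j-1},\cdot)$, all chosen before any of them is answered.

Each request, and the output $\varphi(x;F)$, may be an arbitrary deterministic function of everything received earlier. In particular, an operator once received may be applied or inverted without charge.

**Definition 2.1**

The iteration $\varphi$ has *order $n$* if for every $\Lambda$ there are $G,\Gamma>0$ such that
$$\|\varphi(x;F)-\alpha\|\le G\|x-\alpha\|^n\quad\text{whenever }(F,\alpha)\in\mathcal F(\Lambda),\ \|x-\alpha\|\le\Gamma.$$
Its *cost* is the largest number of contractions it makes on any input, each member of a batch counting as one. It *uses $p$ Jacobians* if it never makes more than $p-1$ batches. The least cost of an iteration of order $n$ which uses $p$ Jacobians is $d(n,N,p)$. We write $p=\infty$ if the batches are not limited. ■

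One batch is what is needed to form a new Jacobian of the Taylor polynomial. If $N<\infty$, an operator contraction can also be *simulated* by $N$ vector contractions. It then costs $N$ and needs no batch.

The *schedule* of a step is its list of requests with the vectors erased. To a schedule we attach integers $\sigma_j,\tau_j$, $2\le j\le n$, all initially equal to 1. Put

$$(2.1)\qquad \rho_j=\sigma_j+\tau_j+j-2,\qquad a=\min_{2\le j\le n}\rho_j .$$

We call $a$ the *accuracy*. When a request is made at accuracy $a$, we set $\sigma_j=a$ for every $j$ involved in it. If the request is a batch, we also set $\tau_j=a$ for these $j$. In both cases

$$(2.2)\qquad \rho_j^{\rm new}=a+\tau_j^{\rm new}+j-2 .$$

By induction, $\tau_j\le\sigma_j\le a$, and neither $\rho_j$ nor $a$ ever decreases. Initially $\rho_j=j$ and $a=2$. Since $T_n$ is never contracted, $a\le n$.

The *lazy interpolatory-Newton iteration* with a given schedule keeps an approximation $h$ to $\alpha-x$. It also keeps affine maps

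$$(2.3)\qquad M_j(u)=T_j(y_j^{\,j})+j\,T_j(z_j^{\,j-1},u-y_j),\qquad 2\le j\le n-1,$$

where initially $y_j=z_j=0$. At the start, and whenever the accuracy increases, $h$ is recomputed from the linear equation

$$(2.4)\qquad F(x)+F'(x)h+\sum_{j=2}^{n-1}M_j(h)=0 .$$

A vector contraction of $T_j$ computes $T_j(h^j)$ and sets $y_j=h$. An operator contraction computes $T_j(h^{j-1},\cdot)$, which also yields $T_j(h^j)$, and sets $y_j=z_j=h$. The output is $x+h$.

At most $n-1$ linear equations are solved, and their operator changes only after a batch. The schedule of $k-1$ batches, each containing every $T_j$, gives $IN_n$.

## 3. ORDER OF LAZY INTERPOLATORY-NEWTON ITERATION

**Theorem 3.1**

If a schedule ends with accuracy $n$, then the lazy interpolatory-Newton iteration with this schedule has order $n$. ■

**Proof**

Let $h^*=\alpha-x$ and $e=\|h^*\|$. All constants depend only on $\Lambda$, $n$ and the schedule. We show by induction that $h-h^*=O(e^a)$ at every stage.

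By the induction hypothesis, or trivially for the initial values,
$$y_j-h^*=O(e^{\sigma_j}),\qquad z_j-h^*=O(e^{\tau_j}).$$
Put $y(s)=y_j+s(h^*-y_j)$. Then
$$T_j(h^{*j})-M_j(h^*)=j\int_0^1\big[T_j(y(s)^{j-1},\cdot)-T_j(z_j^{\,j-1},\cdot)\big](h^*-y_j)\,ds .$$
Both $y(s)$ and $z_j$ are $O(e)$. They differ by $O(e^{\tau_j})$, because $\sigma_j\ge\tau_j$. Hence the integral is $O(e^{j-2+\tau_j+\sigma_j})=O(e^{\rho_j})$.

By Taylor's formula,
$$F(x)+F'(x)h^*+\sum_{j=2}^{n-1}T_j(h^{*j})=O(e^n).$$
Thus $h^*$ satisfies (2.4) with residual $O(e^a)$. The operator of (2.4) is $F'(\alpha)+O(e)$, and so has a bounded inverse for small $e$. This gives $h-h^*=O(e^a)$. ■

## 4. A LOWER BOUND FOR ONE-POINT ITERATIONS

We prove a converse of Theorem 3.1 for all iterations in the model. In finite dimension it must allow for the possibility that a derivative is learned from many contractions.

Let $m_j$ be the number of contractions of $T_j$ made so far. Call $j$ *live* if $m_j<N/2$, and *dead* otherwise. The index $n$ is always live. The *$N$-accuracy* is defined by the rules of Section 2, with the minimum in (2.1) taken over live indices only. It is non-decreasing and at most $n$, and (2.2) still holds. For $N=\infty$ it is the accuracy. In this section $a$ denotes the $N$-accuracy.

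We need an elementary fact on polynomials.

**Lemma 4.1**

Let $N<\infty$. There is $\kappa=\kappa(n,N)>0$ with the following property. Let $P$ be a polynomial map of degree at most $n$ from $\mathbb R^N$ into a Euclidean space. Then the closed ball with center $z$ and radius $r$ contains a ball of radius $\kappa r$ on which $\|P\|\ge\kappa r\|P'(z)\|$. ■

**Proof**

We may take $z=0$ and $r=1$. Let $M$ be the maximum of $\|P(h)\|$ for $\|h\|\le1/2$. Apply the equivalence of norms on scalar polynomials of degree at most $n$ to $\langle P,u\rangle$, $\|u\|=1$. This gives $\|P'\|\le CM$ on the unit ball, with $C=C(n,N)\ge1$. Within distance $1/(2C)$ of a point where $M$ is attained, we have $\|P\|\ge M/2\ge\|P'(0)\|/(2C)$. ■

**Theorem 4.1**

Let $\varphi$ have order $n$ and finite cost. Then there is an input on which the schedule followed by $\varphi$ ends with $N$-accuracy $n$. ■

**Proof**

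Let $m$ be the cost. Assume first that $N<\infty$. We may take $B=\mathbb R^N$ with orthonormal basis $u_1,\dots,u_N$. Let $x=0$ and consider the problems

$$(4.1)\qquad F(h)=h-tu_1+\sum_{j=2}^nT_j(h^j),$$

where $t>0$ is small. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $N$ and $m$.

Let $S^j$ be the space of forms of degree $j$ in the symbols $u_1,\dots,u_N$, with a fixed Euclidean norm. A symmetric $j$-linear map $T_j$ is the same as a linear map $S^j\to\mathbb R^N$. By compactness, $\|PQ\|\asymp\|P\|\,\|Q\|$ for forms of bounded degree.

Let $W_j\subset S^j$ be spanned by the products $v_1\cdots v_j$ from the vector contractions of $T_j$ made so far, and by the products $v_1\cdots v_{j-1}\xi$, $\xi\in\mathbb R^N$, from its operator contractions. The answers depend only on the restrictions $T_j|W_j$, and $\dim W_j\le Nm_j$.

We answer the requests so as to maintain a closed ball $K\subset\{h:\|h-tu_1\|\le t^2\}$, of radius $r\asymp t^a$, such that every $h\in K$ has three properties.

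**(A)** There is a problem (4.1) with all $\|T_j\|\lesssim1$ which agrees with the answers given so far and has $F(h)=0$.

**(B)** For every live $j$ and every subspace $U\subset S^j$ with $m_j+\dim U<N/2$,
$$\max_{\|\xi\|=1}\operatorname{dist}(h^{j-1}\xi,\,W_j+U)\gtrsim t^{\tau_j+j-2}.$$

**(C)** For every live $j$, $\ \operatorname{dist}(h^j,W_j)\gtrsim t^{\rho_j}$.

Initially let $K$ have center $tu_1$ and radius $t^2$. Then $\|h\|\asymp t$ on $K$, which gives (C). The space $h^{j-1}\mathbb R^N$ has dimension $N>\dim U$. It therefore contains a non-zero element orthogonal to $U$, which gives (B). For (A), take
$$T_2(Q)=(tu_1-h)\,\langle Q,h^2\rangle/\|h^2\|^2$$
and let the other $T_j$ vanish.

Now suppose a request is made at $N$-accuracy $a$. Update $m_j$, $W_j$, $\sigma_j$ and $\tau_j$, and let $a'$ be the new $N$-accuracy. Properties (B) and (C) persist for indices not involved in the request. Before answering, we restore them for each live index that is involved. To do so we pass to smaller balls a bounded number of times, each time reducing the radius by a bounded factor. Below, $z$ and $r$ are the center and radius of the current ball.

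*Restoring (B).* After a vector contraction, (B) follows from its old form, applied to $U+\mathbb R\,v_1\cdots v_j$.

Suppose instead that $j$ occurs in a batch, so that now $\tau_j=a$. Let $\omega(h)$ be the infimum of the left side of (B) over all admissible $U$. Put $z_0=z$ and $z_i=z+\frac r2u_i$ for $1\le i\le N$. Take any admissible subspaces $U_0,\dots,U_N$, and let $W=W_j+U_0+\dots+U_N$. Then
$$\dim W<Nm_j+(N+1)\left(\tfrac N2-m_j\right)\le\tfrac12N(N+1)=\dim S^2 .$$
Hence $z^{j-2}Q$ is orthogonal to $W$ for some $Q\in S^2$ of norm one. Expanding $Q$ in monomials, we find $i,l\ge1$ with
$$\operatorname{dist}(z^{j-2}u_iu_l,\,W)\gtrsim t^{j-2}.$$
Moreover,
$$z_i^{\,j-1}u_l-z_0^{\,j-1}u_l=\tfrac12(j-1)\,r\,z^{j-2}u_iu_l+O(r^2t^{j-3}),$$
and $r\le t^2$. For small $t$, one of the two terms on the left is therefore at distance $\gtrsim rt^{j-2}$ from $W$. Since $U_0,\dots,U_N$ were arbitrary and were chosen independently,
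$$\max_{0\le i\le N}\omega(z_i)\gtrsim rt^{j-2}.$$
The function $\omega$ is Lipschitz on $K$ with constant $O(t^{j-2})$. So $\omega\gtrsim t^{a+j-2}$ on a ball of radius $\asymp r$ inside $K$. We pass to this ball.

*Restoring (C).* Let $\pi_j$ be the orthogonal projection onto $W_j^\perp$, and put $P(h)=\pi_j(h^j)$. Then $P'(z)\xi=j\,\pi_j(z^{j-1}\xi)$. Property (B) with $U=0$ gives $\|P'(z)\|\gtrsim t^{\tau_j+j-2}$. By Lemma 4.1 and (2.2), we may pass to a ball of radius $\asymp t^a$ on which
$$\|P\|\gtrsim t^{a+\tau_j+j-2}=t^{\rho_j}.$$

*Answering, and restoring (A).* By the old property (A), there is a problem $F_0$ which agrees with all earlier answers and vanishes at the center of the current ball. Answer the request according to $F_0$. Keep the center and reduce the radius to $\min(r,t^{a'})\asymp t^{a'}$.

Choose a live $j$ with $\rho_j=a'$. For $h$ in the new ball, put $R=\pi_j(h^j)$, and add to the coefficient $T_j$ of $F_0$ the map
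$$Q\mapsto-F_0(h)\,\langle Q,R\rangle/\|R\|^2 .$$
This map vanishes on $W_j$, so no answer changes. The modified problem vanishes at $h$. The norm of the map is $\|F_0(h)\|/\|R\|$, which is $\lesssim1$ because $\|F_0(h)\|\lesssim t^{a'}$ and, by (C), $\|R\|\gtrsim t^{a'}$. Thus (A) holds.

There are at most $m$ requests, so all constants remain independent of $t$. For small $t$, the problems in (A), with $\alpha=h$, lie in one class $\mathcal F(\Lambda)$ and satisfy $\|x-\alpha\|\le2t$. At the end, two opposite boundary points of $K$ are zeros of problems on which $\varphi$ gives the same output. Hence
$$t^a\lesssim r\le G(2t)^n .$$
Since $a$ is an integer and $a\le n$, a sufficiently small $t$ forces $a=n$.

If $N=\infty$, write $B=E\oplus E'$ with $\dim E=2m+1$ and $E'$ closed. Use the problems which are of the form (4.1) on $E$ and are the identity on $E'$. Each contraction reduces to one on $E$, and no index dies. ■

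## 5. OPTIMALITY THEOREMS

By a *greedy* contraction we mean a contraction of some $T_j$ with $\rho_j=a<n$. In every lower bound we consider the run supplied by Theorem 4.1. An index that is live at the end of this run satisfies $a\le\rho_j$ throughout, and ends with $\rho_j\ge n$.

We begin with the two extreme values of $p$.

**Theorem 5.1**

If $2n\le N\le\infty$, then

$$(5.1)\qquad d(n,N,1)=\sum_{i\ge1}\Big\lfloor\frac{n-2}{i}\Big\rfloor ,$$

$$(5.2)\qquad d(n,N,\infty)=\sum_{i\ge1}\Big\lfloor\frac{n-2}{2^i-1}\Big\rfloor .$$

For every $N$ the right sides are upper bounds. ■

**Proof**

Without batches, $\tau_j=1$. By (2.2), a contraction of a live $T_j$ raises $\rho_j$ by at most $j-1$. Hence
$$\rho_j\le1+(m_j+1)(j-1),$$
and $\rho_j\ge n$ requires

$$(5.3)\qquad m_j\ge\Big\lfloor\frac{n-2}{j-1}\Big\rfloor .$$

With batches, a contraction of a live $T_j$ gives $\rho_j^{\rm new}\le2a+j-2\le2\rho_j+j-2$. Hence
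$$\rho_j\le1+(2^{m_j+1}-1)(j-1),$$
and $\rho_j\ge n$ requires

$$(5.4)\qquad m_j\ge\#\{i\ge1:\ (2^i-1)(j-1)\le n-2\}.$$

A dead index has $m_j\ge n$, so it also satisfies (5.3) and (5.4). Summing over $j$ gives the lower bounds.

Greedy vector contractions give equality in (5.3) for every $j$. Greedy operator contractions, one per batch, give equality in (5.4) for every $j$. Theorem 3.1 completes the proof. ■

**Remark 5.1**

Inequalities (5.3) hold for all $j$ on the same input, and so do inequalities (5.4). For $N\ge2n$ the two greedy iterations therefore remain optimal if a contraction of $T_j$ has an arbitrary price $c_j\ge0$. The first row of the table in Section 1 follows from (5.1) and Dirichlet's formula for the divisor sum. ■

We turn to general $p$ and $N$. Since $\lambda$ is non-decreasing and has Lipschitz constant 1,

$$(5.5)\qquad \lambda_p(R\exp(-y))\ge\lambda_p(R)-y\qquad(R>0,\ y\ge0).$$

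Write $y^+=\max(y,0)$.

**Lemma 5.1**

If $0<b_1\le\dots\le b_{p+1}$, then
$$\sum_{i=1}^pb_{i+1}\Big(\ln\frac{b_{i+1}}{b_i}-2\Big)^+\ \ge\ b_{p+1}\Big(\lambda_p\Big(\frac{b_{p+1}}{b_1}\Big)-3\Big).$$ ■

**Proof**

The case $p=1$ is clear. For $p\ge2$ put $y=\ln(b_{p+1}/b_p)$ and $L=\lambda_{p-1}(b_{p+1}/b_1)$. By induction and (5.5), the sum divided by $b_{p+1}$ is at least
$$(y-2)^++\exp(-y)\,(L-y-3)^+ .$$
We must show that this is at least $\lambda(L)-3$. That is immediate if $\ln L\le3$ or $y\ge\ln L$. Otherwise $L-y-3\ge L-2\ln L\ge L/2$, and
$$y-2+\tfrac12L\exp(-y)\ge\ln(L/2)-1\ge\ln L-3 .$$ ■

**Theorem 5.2**

For all $n\ge3$, $1\le N\le\infty$ and $p\ge1$, with $\mu=\min(n,N)$,
$$n(\lambda_p(\mu)-4)\le d(n,N,p)\le n(\lambda_p(\mu)+7).$$ ■

**Proof**

*Upper bound.* We first describe how to continue a schedule. Let $2\le b\le c<n$. Suppose accuracy $b$ has been reached by a schedule for order $b$, which contracts only $T_j$ with $j<b$. For $b=2$ this schedule is empty. Make one batch consisting of $T_2,\dots,T_c$, and then make greedy vector contractions until $a=n$.

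For $j\le c$, the batch gives $\rho_j=2b+j-2$, and each later contraction adds $b+j-2$. For $j>c$, the number of contractions is the right side of (5.3). So the number of new vector contractions is at most

$$(5.6)\qquad \sum_{i=b}^{b+c-2}\frac ni+\sum_{i\ge c}\Big\lfloor\frac ni\Big\rfloor .$$

For $c=b$ this is at most $n(1+\ln(n/b))$.

We show by induction on $p$ that some schedule reaches accuracy $n$ at cost at most $n(\lambda_p(\mu)+7)$, with all but at most $p-1$ of its batches simulated.

Let $p=1$. If $N\ge n$, the schedule for (5.1) costs at most $n(1+\ln n)$. If $N<n$, take $b=\lceil n/N\rceil$ and reach accuracy $b$ by the schedule for (5.2). If $b<n$, continue with $c=b$. This takes at most $3b$ operator contractions, whose simulation costs at most $3bN\le6n$. The remaining contractions number at most $n(1+\ln N)$.

Let $p\ge2$. Put $L=\lambda_{p-1}(\mu)$ and
$$b=\max\{2,\lceil n/(L+7)\rceil\}.$$
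If $b=2$, accuracy $b$ is free. Otherwise $b\le\frac32n/(L+7)$, and by induction accuracy $b$ is reached with $p-1$ Jacobians at cost at most $b(L+7)\le\frac32n$. Continue with $c=b$. Since $\ln(L+7)\le\lambda(L)+\ln8$, the total cost is at most
$$\tfrac32n+n+n(1+\ln(L+7))\le n(\lambda_p(\mu)+7).$$

*Lower bound.* Put $a_1=1$ and $a_{p+1}=n$. For $2\le i\le p$, let $a_i$ be the $N$-accuracy just before batch number $i-1$, or $n$ if there is no such batch. *Phase $i$* consists of the vector contractions made after exactly $i-1$ batches.

Let $j$ be live at the end of the run. At the start of phase $i$ we have $\sigma_j,\tau_j\le a_i$, so $\rho_j\le2a_i+j-2$. By (2.2), each contraction of $T_j$ in this phase adds at most $a_i+j-2$ to $\rho_j$. At the end of the phase, $\rho_j\ge a_{i+1}$. Hence phase $i$ contracts $T_j$ at least

$$(5.7)\qquad \beta_{ij}=\Big(\frac{a_{i+1}-a_i}{a_i+j-2}-1\Big)^+$$

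times. This number is non-increasing in $j$, and it vanishes for $j\ge a_{i+1}$.

Suppose $s$ indices are dead at the end, and put $b_i=a_i+s$. The sum of $\beta_{ij}$ over the live indices is at least its sum over $j\ge s+2$. Furthermore,

$$(5.8)\qquad \sum_{j\ge s+2}\beta_{ij}\ \ge\ \int_{b_i}^{b_{i+1}}\Big(\frac{b_{i+1}-b_i}{y}-1\Big)dy\ \ge\ b_{i+1}\Big(\ln\frac{b_{i+1}}{b_i}-2\Big),$$

where we used $b_i\ln(b_{i+1}/b_i)\le b_{i+1}$. The left side is also non-negative. By Lemma 5.1, the live indices account for at least
$$n\big(\lambda_p(n/(1+s))-3\big)$$
contractions. If $N=\infty$, then $s=0$ and we are done.

If $N<\infty$, the dead indices account for at least $\theta n$ further contractions, where $\theta=sN/(2n)$. We have $1+s\le(1+2\theta)n/\mu$. By (5.5),
$$\lambda_p(n/(1+s))\ge\lambda_p(\mu)-\ln(1+2\theta)\ge\lambda_p(\mu)-1-\theta .$$
Adding the two counts gives $n(\lambda_p(\mu)-4)$. ■

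**Corollary 5.1**

With $p=\ln^*\mu$ Jacobians, $8n$ contractions suffice for order $n$. Conversely, if $d(n,N,p)\le Cn$, then $p\ge\ln^*\mu-\ln^*(C+4)$. ■

In high dimension the term $O(n)$ can be determined.

**Theorem 5.3**

For fixed $p\ge2$, as $n\to\infty$, uniformly for $2n\le N\le\infty$,
$$d(n,N,p)=n\,(\lambda_p(n)+\gamma+o(1)).$$ ■

**Proof**

Put $L=\lambda_{p-1}(n)$. Then $L\to\infty$, $L\le\ln n$, and $\lambda_p(n)=\ln L$ for large $n$. If $c\to\infty$ through integers and $X/c\to\infty$, then counting lattice points under a hyperbola in two ways gives

$$(5.9)\qquad \sum_{i\ge c}\Big\lfloor\frac Xi\Big\rfloor=\sum_{l\le X/c}\Big(\Big\lfloor\frac Xl\Big\rfloor-c+1\Big)=X\Big(\ln\frac Xc+\gamma-1+o(1)\Big).$$

*Upper bound.* Take $b=\lceil n/L\rceil$ and $c=\lceil n/\sqrt L\rceil$. The schedule of Theorem 5.2 reaches accuracy $b$ with $p-1$ Jacobians at cost at most $b(L+7)=n+o(n)$. Continue it with these values of $b$ and $c$. The batch costs $o(n)$. The two sums in (5.6) are
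$$n\big(\tfrac12\ln L+o(1)\big)\qquad\text{and}\qquad n\big(\tfrac12\ln L+\gamma-1+o(1)\big).$$
The total is $n(\ln L+\gamma+o(1))$.

*Lower bound.* Keep the notation of (5.7), and put $b=a_p\ge2$.

First let $j\le b$. Then $m_j\ge\sum_i\beta_{ij}$. This holds for dead indices too, since for them $m_j\ge n>\sum_i\beta_{ij}$. The terms with $i<p$ vanish for $j>b$. By (5.8) with $s=0$ and Lemma 5.1, these terms add up to at least $b(\lambda_{p-1}(b)-3)$. For the last phase,
$$\beta_{pj}\ge\frac n{b+j-2}-2 .$$

Next let $j>b$ be live. Since $\tau_j\le b$ throughout, (2.2) shows that a contraction of either kind adds at most $b+j-2$ to $\rho_j$. Thus
$$n\le j+m_j(b+j-2)\le(m_j+1)(b+j-2),$$
and $m_j\ge\lfloor(n-1)/(b+j-2)\rfloor$. This inequality also holds for dead indices.

Altogether the cost is at least

$$(5.10)\qquad b(\lambda_{p-1}(b)-5)+\sum_{i\ge b}\Big\lfloor\frac{n-1}{i}\Big\rfloor .$$

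Put $R=n/b$. By (5.5), $\lambda_{p-1}(b)\ge L-\ln R$. If $R\le\sqrt L$, then (5.10) is at least $n(L-\ln L-5)/\sqrt L$. If $R\ge L^2$, it is at least $n(2\ln L-O(1))$. For large $n$, both values exceed the asserted bound.

In the remaining range, (5.9) applies, and (5.10) is at least
$$n\,(L/R+\ln R+\gamma-1+o(1)).$$
Since $L/R+\ln R\ge1+\ln L$, the theorem follows. ■

**Remark 5.2**

The lower bounds assume deterministic iterations, black-box access and the uniform order of Definition 2.1. We make no claim for randomized iterations, or for error constants which may depend arbitrarily on $F$. Linear solves are not charged. The lazy iterations may solve $n-1$ linear equations where $IN_n$ solves $\lceil\log_2n\rceil$. If no batch is simulated, these equations involve at most $p$ different operators. ■

## 6. LOWER BOUNDS FOR A SPECIAL PROBLEM

If $F$ is a gradient, its derivatives have an extra symmetry, and one might hope for fewer contractions. In infinite dimension there is no saving. The proof uses a resisting oracle in the manner of Nemirovsky and Yudin [83] and Arjevani, Shamir and Shiff [19]. The links of the usual chain are here determined by the schedule.

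**Theorem 6.1**

Let $B$ be an infinite-dimensional real Hilbert space. Theorem 4.1 remains true if $\varphi$ is required to have order $n$ only for problems $F=\nabla f$ with $F'(\alpha)$ positive definite. Hence Theorems 5.1, 5.2 and 5.3, with $N=\infty$, hold for this class. ■

**Proof**

Take $x=0$, $F(0)=-tu_0$ and $F'(0)=I$, where $u_0$ is a unit vector and $t>0$ is small. Number the requests $1,\dots,q$, and regard the output as event $q+1$. Let $a_i$ be the accuracy just before event $i$, and put $a_0=1$.

When event $i$ occurs, choose a unit vector $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to all vectors appearing in events $1,\dots,i$. Choose $j=j(i)$ with $\rho_j=a_i$ just before event $i$. Let $i'$ be the last earlier request involving $T_j$, and $i''$ the last earlier batch involving $T_j$. Each is 0 if there is none. By (2.1),

$$(6.1)\qquad a_i=j(i)-2+a_{i'}+a_{i''}.$$

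With $h_l=\langle h,u_l\rangle$, define
$$g(h)=\sum_{i=1}^{q+1}h_0^{\,j(i)-2}\,h_{i''}\,h_{i'}\,h_i,\qquad f(h)=\tfrac12\|h\|^2-th_0-g(h).$$

Term $i$ of $g$ has degree $j(i)+1$ and contributes only to $T_{j(i)}$. Suppose a request $l<i$ involves $T_{j(i)}$. Then $l\le i'$, so the two factors $h_{i'}$ and $h_i$ vanish on all vectors of that request. A vector contraction leaves only one argument of the corresponding $(j(i)+1)$-linear form free, so the contribution is zero. If request $l$ is a batch, then $l\le i''$. Now three factors vanish and only two arguments are free, so the contribution is again zero.

Thus the answer to request $l$ depends only on terms $1,\dots,l$. These are defined once that request is known, so the construction is consistent.

The number of terms is at most the cost plus one. For small $t$, the Banach fixed point theorem applies to $h\mapsto tu_0+\nabla g(h)$ on the ball $\|h\|\le2t$. Its fixed point $\alpha$ is a zero of $F=\nabla f$, and $F'(\alpha)=I+O(t)$. So $(F,\alpha)$ lies in a fixed class $\mathcal F(\Lambda)$. The same is true at each stage for the terms defined so far.

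The coefficients of $g$ are non-negative. Iterating from $h=0$ therefore shows that all $\alpha_l=\langle\alpha,u_l\rangle$ are non-negative. The fixed point equation then gives
$$\alpha_0\ge t,\qquad \alpha_i\ge\alpha_0^{\,j(i)-2}\alpha_{i''}\alpha_{i'} .$$
By (6.1) and induction, $\alpha_i\ge t^{a_i}$. The output is orthogonal to $u_{q+1}$, so its error is at least $t^{a_{q+1}}$. For small $t$, order $n$ forces $a_{q+1}=n$. ■

**Remark 6.1**

Reverse-mode differentiation supplies the adjoint contractions $T_j(v_1,\dots,v_{j-1},\cdot)^*y$. For a gradient, these equal the vector contractions $T_j(v_1,\dots,v_{j-1},y)$. In infinite-dimensional Hilbert space, admitting them at unit cost therefore changes none of the results of Section 5. ■
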